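# On the number of good examples in inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freivalds, Kinber and Wiehagen proved that every behaviorally correct identifiable class of recursive functions can be identified without mind changes from finitely many "good" examples. We ask how many examples are needed for a function that has an $n$-bit program, when the numbering and the teacher's index may be chosen freely. Without mind changes, $n+O(\log n)$ examples suffice for every consistently identifiable class. For classes identifiable in the limit, the worst case is the busy beaver function at $n\pm O(1)$. For behaviorally correct identifiable classes it is the busy beaver function relative to $\emptyset''$. A single mind change reduces both numbers to $n+O(\log n)$. More generally, every class identifiable from good examples with $k$ mind changes needs only $n+O(\log n)$ examples with $k+1$ mind changes, while with $k$ mind changes the worst case is the busy beaver function relative to $\emptyset''$.

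## 1. Introduction

In inference from good examples (gex-inference), introduced by Freivalds, Kinber and Wiehagen [4, 5], a teacher selects finitely many values of a recursive function $f$. The learner must find a program for $f$ from these values, even if further correct values are added. The two main theorems of [5] say that the classes learnable in this way without mind changes are exactly those in BC, and that all recursive functions are learnable in this way in the limit.

In both proofs the teacher presents an initial segment of $f$ that is long enough for another learning process to have converged. These sets are finite, but nothing makes them small. We therefore ask: *how many good examples are needed for a function that has a short program?*

The table gives the answer for functions with programs of at most $n$ bits. Here $B_1$ is the busy beaver function and $B_3$ is the busy beaver function for machines with oracle $\emptyset''$. Every class of the given type has a strategy that meets the bound, and for some class of that type no strategy does better.

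| Type of the class | No mind change | One mind change |
|---|---|---|
| FIN, NUM, CONS | $\Theta(n)$ | $\Theta(n)$ |
| LIM | $B_1(n\pm O(1))$ | $\Theta(n)$ |
| BC | $B_3(n\pm O(1))$ | $\Theta(n)$ |

The gap in the last row recurs between $k$ and $k+1$ mind changes for every $k$. The intermediate function $B_2$ is the worst case for the classes whose good examples can be computed in the limit from Gödel numbers.

The work closest to ours is the following. Schubert [16] showed that every computable function has a finite sample all of whose minimal programs compute it, and that irredundant samples of this kind have cardinality effectively bounded in the program length. There the function is in general recoverable only in the limit. Teaching that tolerates added examples was studied by Goldman and Mathias [7], and Kirkpatrick, Simon and Zilles [10] characterized its optimal cost for learners that need not be computable. For universal programming languages, Hernández-Orallo and Telle [8] bounded the expected number of examples for a noncomputable learner, and [19] gives computable teachers and learners under a fixed time bound. Ryabko [14] proved that the number of *random* examples needed by a computable learner has no recursive bound in the program length. Gex-inference of languages is treated in [9, 11]. We know of no earlier bounds in terms of program length for gex-inference of arbitrary LIM- or BC-classes with boundedly many mind changes.

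We now fix notation. $P$ and $R$ are the sets of partial recursive and recursive functions on $N$, and $E$ is the set of functions with finite domain. A predicate is a $\{0,1\}$-valued function. Functions are identified with their graphs, and a string of length $m$ with a function on $\{0,\dots,m-1\}$. The restriction of $f$ to this set is $f|m$. For $\delta\in E$, $\max(\delta)$ is the largest argument of $\delta$, and $\mathrm{init}(\delta)$ is the longest string contained in $\delta$. The maximum of the empty set is $0$, and logarithms are binary.

A numbering is a partial recursive function $\psi$ of two arguments, and $\psi_i(x)=\psi(i,x)$. We fix an optimal Gödel numbering $\varphi$ [15]: for every numbering $\psi$ there is $h\in R$ with $\psi_i=\varphi_{h(i)}$ and $h(i)=O(i+1)$. A *program* is a $\varphi$-index. The least program for $f\in R$ is $\min(f)$, and the *size* $\|f\|$ is the least $n\ge1$ with $\min(f)<2^n$. Thus for every numbering $\psi$ there is $c$ such that

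$$\|\psi_i\|\le n+c\quad\text{whenever } i<2^n \text{ and } \psi_i\in R. \tag{1}$$

A *machine* is a partial recursive map from strings to programs and the symbol "?".

**Definition 1.1** (cf. [3, 20]). Let $U\subseteq R$.

1. $U\in\mathrm{BC}$ iff there is a machine $M$ such that, for each $f\in U$, almost all $M(f|m)$ are programs for $f$.
2. $U\in\mathrm{LIM}$ iff this can be achieved with $M(f|m)$ eventually constant for each $f\in U$.
3. $U\in\mathrm{CONS}$ iff $U\in\mathrm{LIM}$ by a machine such that, for all $f\in U$ and all $m$, $M(f|m)$ is a program and $f|m\subseteq\varphi_{M(f|m)}$.
4. $U\in\mathrm{FIN}$ iff some machine, on the successive initial segments of any $f\in U$, outputs "?" finitely often and then a program for $f$.
5. $U\in\mathrm{NUM}$ iff $U=\{\psi_i\mid i\in N\}$ for some total numbering $\psi$.

We have $\mathrm{FIN}\cup\mathrm{NUM}\subseteq\mathrm{CONS}\subseteq\mathrm{LIM}\subseteq\mathrm{BC}$. For the first inclusion, replace "?" on input $\tau$ by a program for $\tau0^\infty$, or use identification by enumeration. A LIM-machine may be assumed to output a program on every string.

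We use the following form of the busy beaver functions (cf. [13]).

**Definition 1.2.** For $r=1,2,3$, let $\beta_r(2^e(2i+1))$ be the output, if any, of the $e$-th oracle machine on input $i$ with oracle $\emptyset^{(r-1)}$. Put

$$B_r(n)=\max\{\beta_r(a)\mid a<2^n \text{ and } \beta_r(a)\text{ is defined}\}.$$

For every partial $\emptyset^{(r-1)}$-recursive function $\theta$ there is then $c$ such that

$$\theta(i)\le B_r(n+c)\quad\text{whenever } i<2^n\text{ and }\theta(i)\text{ is defined}. \tag{2}$$

## 2. Counting good examples – the approach

In [5], a class $U$ is *identified from good examples* by a numbering $\psi$, a teacher $ex$ and a learner $T$ if the following conditions hold. Every $f\in U$ has a $\psi$-index. From any $i$ with $\psi_i\in U$ one can compute a finite set $ex_i\subset\psi_i$ together with its cardinality. On every $\delta\in E$ with $ex_i\subseteq\delta\subset\psi_i$, the learner $T$ effectively produces a $\psi$-index of $\psi_i$.

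The resulting type is GEX-FIN if $T$ has a single output, GEX-LIM if it produces the index in the limit, and $\text{GEX-LIM}_k$ if it does so with at most $k$ mind changes. Theorem 3.3 of [5] states that $\text{GEX-FIN}=\mathrm{BC}$, and Theorem 4.6 of [5] that $R\in\text{GEX-LIM}$.

The quantity we study is the least value of $\operatorname{card} ex_i$ over the indices $i$ of $f$. It can be described without reference to $\psi$.

**Definition 2.1.** A *strategy* is a recursive function $S:E\times N\to N$ such that $S(\delta)=\lim_t S(\delta,t)$ exists for every $\delta$. It is a *$k$-strategy* iff, for every $\delta$, there are at most $k$ numbers $t$ with $S(\delta,t)\neq S(\delta,t+1)$.

We often describe a $k$-strategy as a procedure that *announces* at most $k+1$ programs on input $\delta$, of which the last one counts. To obtain a total function, let $S(\delta,t)$, until the second announcement, be a fixed program that waits for the first announcement and runs it.

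**Definition 2.2.** A finite set $D\subset f$ is *good* for $f$ under $S$ iff $\varphi_{S(\delta)}=f$ for all $\delta\in E$ with $D\subseteq\delta\subset f$. The strategy $S$ *identifies* $U$ iff every $f\in U$ has a good set. In that case $\mathrm{cost}_S(f)$ is the least cardinality of a good set for $f$, and

$$\mathrm{cost}_S(U,n)=\max\{\mathrm{cost}_S(f)\mid f\in U,\ \|f\|\le n\}.$$

The next lemma transfers our upper and lower bounds to the model of [5].

**Lemma 2.3.**

1. *Let $\psi,ex,T$ identify $U$ with at most $k$ mind changes. Then there is a $k$-strategy under which $ex_i$ is good for $\psi_i$ whenever $\psi_i\in U$.*
2. *Let a strategy $S$ identify $U$. Then there are $\psi,ex,T$ identifying $U$ such that $T$ makes the same number of mind changes as $S$ and, for $f\in U$, the sets $ex_i$ with $\psi_i=f$ are exactly the good sets for $f$.*

**Proof.** For the first assertion, announce the translations into $\varphi$ of the successive hypotheses of $T$, and stop after $k+1$ announcements. If $T$ is partial, always use the latest hypothesis whose computation has halted so far.

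For the second, let $G(D,j)$ say that $\varphi_j$ is total and $D$ is good for $\varphi_j$. Since $S$ always converges, $G(D,j)$ holds iff $\varphi_j$ is total, $D\subset\varphi_j$, and for all finite $\delta\supseteq D$ and all $x,t$ at least one of the following holds:

- $\varphi_j$ halts on some argument of $\delta$ with a value different from that of $\delta$;
- for some $t'\ge t$, $\varphi_{S(\delta,t')}(x)$ and $\varphi_j(x)$ are defined and equal.

Hence $G$ is $\Pi_2$, say $G(D,j)\iff\forall x\,\exists y\,Q(D,j,x,y)$ with $Q$ recursive. Define

$$\psi_{\langle D,j\rangle}(x)=\begin{cases}\varphi_j(x)&\text{if }\exists y\,Q(D,j,x,y),\\ \text{undefined}&\text{otherwise,}\end{cases}$$

and put $ex_{\langle D,j\rangle}=D$ and $T(\delta,t)=\langle\delta,S(\delta,t)\rangle$. The function $\psi_{\langle D,j\rangle}$ is total iff $G(D,j)$ holds, and then it equals $\varphi_j$. If $D$ is good for $f$ and $D\subseteq\delta\subset f$, then $\delta$ is also good for $f$. So $\langle\delta,S(\delta)\rangle$ is a $\psi$-index of $f$. □

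In particular, the classes identified by $k$-strategies are those in $\text{GEX-LIM}_k$, and for $k=0$ those in BC. Two simple bounds frame the problem.

**Proposition 2.4.** *If a strategy $S$ identifies $U$, then $\mathrm{cost}_S(U,n)\le B_3(n+c)$ for some $c$ and all $n$.*

**Proof.** With oracle $\emptyset''$, search for $D$ with $G(D,j)$ and let $\theta(j)=\operatorname{card}D$. Apply (2). □

**Proposition 2.5.** *There are a class $U\in\mathrm{FIN}\cap\mathrm{NUM}$ and a constant $c$ such that $\mathrm{cost}_S(U,n)\ge n/2-c$ for every strategy $S$ identifying $U$ and all $n$.*

**Proof.** We use the degree argument of [10]. Let $U=\{0^m1\tau0^\infty\mid m\in N,\ \tau\in\{0,1\}^m\}$. By (1), the $2^m$ functions with a given $m$ have size at most $m+O(1)$. Choose a good set for each of them. If two of these functions differ only at $x$, then one of their two sets has the argument $x$, since otherwise the union of the sets would be good for both. There are $m2^{m-1}$ such pairs, so one of the sets has at least $m/2$ elements. □

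## 3. Finite gex-inference

We begin with the classes for which the bound of Proposition 2.5 has the right order.

**Theorem 3.1.** *Every $U\in\mathrm{CONS}$ is identified by a $0$-strategy $S$ with*

$$\mathrm{cost}_S(U,n)\le n+3\log(n+1)+4.$$

The proof rests on two lemmas. The first says that a few examples can test any finite collection of programs as well as a long initial segment can. Its set $D_f$ comes from the weighted majority method of Barzdin and Freivalds [1]. The weights involved are not computable, but the test is recursively enumerable. Put

$$\lambda(n)=n+2\log(n+1)+1.$$

**Lemma 3.2.** *There is a recursively enumerable relation "$\delta$ accepts $j$" with the following property. For all $f\in R$ and $b\in N$ there is a set $D(f,b)\subset f$ of at most $\lambda(\|f\|)$ elements such that every $\delta\in E$ with $D(f,b)\subseteq\delta\subset f$*

1. *accepts all programs for $f$, and*
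2. *accepts no $j\le b$ with $\varphi_j\ne f$.*

**Proof.** Let $w_j=2^{-m}(m+1)^{-2}$, where $m\ge1$ is least with $j<2^m$. Then $\sum_jw_j\le1$. For a string $\tau$ put

$$W(\tau)=\sum\{w_j\mid\tau\subseteq\varphi_j\}.$$

Let $W_t(\tau)$ be the same sum over those $j\le t$ for which $\tau\subseteq\varphi_j$ is verified within $t$ steps. The rationals $W_t(\tau)$ are computable and increase to $W(\tau)$. Moreover, $\sum_vW(\tau v)\le W(\tau)$.

Let $t=\max(\delta)$. We say that $\delta$ *accepts* $j$ iff $\varphi_j(x)$ is defined for all $x\le t$, $\delta\subseteq\varphi_j$, and

$$W(\varphi_j|(x+1))>\tfrac12W_t(\varphi_j|x)\quad\text{for all }x\le t\text{ with }x\notin\operatorname{dom}\delta. \tag{3}$$

The left side is approximable from below and the right side is computable, so the relation is recursively enumerable.

Let $n=\|f\|$ and

$$D_f=\{(x,f(x))\mid W(f|(x+1))\le\tfrac12W(f|x)\}.$$

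The sequence $W(f|x)$ is nonincreasing and lies between $w_{\min(f)}=2^{-n}(n+1)^{-2}$ and $1$. Hence $\operatorname{card}D_f\le\lambda(n)-1$.

Let $D_f\subseteq\delta\subset f$. For $x\notin\operatorname{dom}\delta$ we have $W(f|(x+1))>\frac12W(f|x)\ge\frac12W_t(f|x)$. So $\delta$ accepts every program for $f$.

Now let $\varphi_j\neq f$, and let $x$ be the least argument at which $\varphi_j$ is undefined or differs from $f$. Suppose $t\ge x$. If $\varphi_j(x)$ is undefined or $x\in\operatorname{dom}\delta$, then $j$ is not accepted. Otherwise $x\notin\operatorname{dom}D_f$, and therefore

$$W(\varphi_j|(x+1))\le W(f|x)-W(f|(x+1))<\tfrac12W(f|x).$$

Since $\varphi_j|x=f|x$, condition (3) fails for all large $t$. Thus there is a threshold, depending only on $f$ and $j$, such that $j$ is not accepted once $\max(\delta)$ exceeds it.

Choose $t^*$ above the thresholds of all incorrect $j\le b$, and put $D(f,b)=D_f\cup\{(t^*,f(t^*))\}$. □

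The bound on $\operatorname{card}D(f,b)$ does not depend on $b$. As in inference with additional information [6], it therefore suffices to supply an upper bound on $\min(f)$. Added examples must not be able to drive this upper bound to infinity.

**Lemma 3.3.** *For every recursive $u:E\to N$ there is a $0$-strategy $S$ with the following property. Let $f\in R$, let $u$ be bounded on the finite subfunctions of $f$, and let $C\subset f$ be finite with $u(\delta)\ge\min(f)$ whenever $C\subseteq\delta\subset f$. Then $f$ has a good set of at most $\operatorname{card}C+\lambda(\|f\|)$ elements.*

**Proof.** $S$ searches for some $j\le u(\delta)$ accepted by $\delta$ and announces the first one found. If $b$ bounds $u$ on the finite subfunctions of $f$, then $C\cup D(f,b)$ is good by Lemma 3.2. □

**Proof of Theorem 3.1.** Let $U\in\mathrm{CONS}$ by $M$. Given $\delta$, put $\sigma=\mathrm{init}(\delta)$ and allow each computation below $\max(\delta)$ steps. For every $m\le|\sigma|$ for which $M(\sigma|m)$ halts with a program $p$, list

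- the number $p$, and
- the number $2^{2^m}$, provided there is $x\in\operatorname{dom}\delta$ with $x\ge m$ such that $\varphi_p(0),\dots,\varphi_p(x-1)$ halt and $M$ halts on the string $\varphi_p(0)\cdots\varphi_p(x-1)\delta(x)$ with an output other than $p$.

Let $u(\delta)$ be the largest number listed.

Let $f\in U$, and let $M(f|m)$ be constant for $m\ge m_0$. For $\delta\subset f$, every number of the first kind is one of the finitely many hypotheses of $M$ on $f$. A number of the second kind requires $m<m_0$, because for $m\ge m_0$ the string in question is $f|(x+1)$, on which $M$ outputs $p$. So $u$ is bounded on the finite subfunctions of $f$.

Let $n=\|f\|$, $\ell=\lceil\log n\rceil$ and $p=M(f|\ell)$. If $\varphi_p=f$, let $C$ consist of $f|\ell$ and one example whose argument exceeds the running time of $M(f|\ell)$. Then $u(\delta)\ge p\ge\min(f)$ for $C\subseteq\delta\subset f$.

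Otherwise let $x$ be the least argument at which $\varphi_p$ is undefined or differs from $f$. Consistency gives $x\ge\ell$ and $M(f|(x+1))\ne p$. Let $C$ consist of $f|\ell$, the pair $(x,f(x))$, and one example whose argument exceeds all the running times involved. Then $u(\delta)\ge2^{2^\ell}\ge2^n>\min(f)$ for $C\subseteq\delta\subset f$.

In both cases $\operatorname{card}C\le\ell+2$, and Lemma 3.3 applies. □

For a class in LIM, the obvious teacher shows $f$ up to the last mind change of a machine, which gives the bound $B_2(n+c)$. One jump can be saved.

**Theorem 3.4.** *Every $U\in\mathrm{LIM}$ is identified by a $0$-strategy $S$ with $\mathrm{cost}_S(U,n)\le B_1(n+c)$ for some $c$ and all $n$.*

**Proof.** Let $U\in\mathrm{LIM}$ by a machine $M$ that outputs a program on every string. Let $u(\delta)$ be the largest output of $M$ on a prefix of $\mathrm{init}(\delta)$. This is bounded on the finite subfunctions of each $f\in U$.

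Let $\theta(i)$ be the least $m$ such that $\varphi_i$ is defined below $m$ and $M(\varphi_i|m)\ge i$. Then $\theta\in P$. For $f\in U$ and $i=\min(f)$, the value $\theta(i)$ is defined, because the final hypothesis of $M$ on $f$ is at least $i$. Lemma 3.3 with $C=f|\theta(i)$ gives

$$\mathrm{cost}_S(f)\le\theta(i)+\lceil\lambda(\|f\|)\rceil.$$

The right side is a partial recursive function of $i$, so (2) applies. □

We now show that Theorem 3.4 and Proposition 2.4 are optimal. Call a class $U$ *$B_r$-hard for $k$-strategies* iff for every $k$-strategy $S$ identifying $U$ there is $c$ with $\mathrm{cost}_S(U,n+c)\ge B_r(n)$ for all $n$.

**Theorem 3.5.** *For $r=1,2,3$ there is a class $U_r\in\mathrm{BC}$ of predicates that is $B_r$-hard for $0$-strategies. Moreover, $U_1\in\mathrm{LIM}$ by a machine that changes its hypothesis at most once.*

The construction sets one self-describing function against functions of finite support, as in the non-union theorem [2]. A strategy that keeps guessing certain omitted values fails on the self-describing function. A strategy that stops guessing has to be shown all these values. We first specify the positions concerned.

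**Lemma 3.6.** *For $r=2,3$ there are uniformly recursively enumerable sets $Y_a$ such that, whenever $\beta_r(a)$ is defined, $N\setminus Y_a$ is finite and has at least $\beta_r(a)$ elements. For $r=2$, a list of this finite set can be computed from $a$ with oracle $\emptyset'$.*

**Proof.** For $r=2$, take a recursive $\gamma$ with $\lim_t\gamma(a,t)=\beta_2(a)$ on the domain of $\beta_2$. At time $t$, let $s$ be least such that $\gamma(a,\cdot)$ is constant on $[s,t]$, and enumerate all $d<t$ outside $[s,s+\gamma(a,t))$. If $\beta_2(a)$ is defined, this interval stabilizes and its final value is $N\setminus Y_a$. It can be found with oracle $\emptyset'$.

For $r=3$ we use the usual movable markers (cf. [18]). Fix a bijective pairing with $\langle v,w\rangle\ge v$. The graph of $\beta_3$ is $\Sigma_3$. So there are uniformly recursively enumerable sets $X_{a,y}$ such that $\beta_3(a)=v$ iff $X_{a,\langle v,w\rangle}$ is infinite for some $w$. Whenever a new element appears in $X_{a,y}$, put into $Y_a$ the $(y+1)$-st smallest number not yet in it.

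Suppose $\beta_3(a)$ is defined, and let $y$ be least with $X_{a,y}$ infinite. Then $y\ge\beta_3(a)$. From some time on, the $y$ smallest nonmembers of $Y_a$ stay outside, and every other number eventually enters. So $N\setminus Y_a$ has exactly $y$ elements. □

For $r=2,3$, call $d$ *open for $a$ at time $t$* iff $d$ has not entered $Y_a$ by time $t$. For $r=1$, call $d$ open for $a$ at time $t$ iff $\beta_1(a)$ halts within $t$ steps and $d<\beta_1(a)$. In all three cases openness is decidable, and if $\beta_r(a)$ is defined, then at least $\beta_r(a)$ numbers are open for $a$ at almost all times.

We give the construction for arbitrary $k$, since it is needed again in Section 4. Fix $k$. Let $V_0,V_1,\dots$ be an effective list of all uniformly recursively enumerable families of sets $V(\delta,x)$ having at most $k+1$ elements each. It is obtained by cutting off enumerations. For every $k$-strategy $S$ there is $e$ with

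$$V_e(\delta,x)=\{\varphi_{S(\delta,t)}(x)\mid t\in N\text{ and this value is defined}\}.$$

We then say that $e$ *describes* $S$. If $D$ is good for $f$ under $S$, then

$$f(x)\in V_e(\delta,x)\quad\text{for all }x\text{ and all }\delta\in E\text{ with }D\subseteq\delta\subset f. \tag{4}$$

**Construction.** For a string $\sigma$ put $f_{\sigma,a}=\sigma0^a10^\infty$. Given $r$, $e$ and a string $\rho$, define strings $\sigma_t$, starting with $\sigma_0=\rho$. At time $t$, look for the least triple $(a,d,\delta)$ with code at most $t$ such that, for $x=|\sigma_t|+a+1+d$,

- $d$ is open for $a$ at time $t$,
- $\sigma_t\subseteq\delta\subset f_{\sigma_t,a}$ and $x\notin\operatorname{dom}\delta$,
- $0$ enters $V_e(\delta,x)$ within $t$ steps.

If there is none, put $\sigma_{t+1}=\sigma_t$. Otherwise the construction *moves* to

$$\sigma_{t+1}=\sigma_t\,0^a\,1\,0^d\,1\,0^{\max(\delta)}.$$

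Note that then $\delta\subseteq\sigma_{t+1}$ and $\sigma_{t+1}(x)=1$.

If there are infinitely many moves, let $U_r(e,\rho)$ consist of the recursive function $g=\bigcup_t\sigma_t$. Otherwise let $\sigma$ be the final string and put

$$U_r(e,\rho)=\{f_{\sigma,a}\mid\beta_r(a)\text{ is defined and }\min(f_{\sigma,a})>|\sigma|\}.$$

The last condition excludes only finitely many $a$. It will be used in Theorem 3.9.

**Lemma 3.7.** *Let $e$ describe a $k$-strategy $S$ that identifies $U_r(e,\rho)$. Assume $\operatorname{card}V_e(\delta,x)\le1$ whenever $\rho\subseteq\delta$ and $x\notin\operatorname{dom}\delta$. Then $\mathrm{cost}_S(U_r(e,\rho),n+c)\ge B_r(n)$ for some $c$ and all $n$.*

**Proof.** Suppose there are infinitely many moves. A good set for $g$ is contained in almost all $\sigma_t$. But a move at time $t$ gives $\delta$ and $x$ with $\sigma_t\subseteq\delta\subset g$, $V_e(\delta,x)=\{0\}$ and $g(x)=1$. This contradicts (4).

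Hence there is a final string $\sigma$. Let $D$ be good for $f_{\sigma,a}\in U_r(e,\rho)$, let $d$ be open for $a$ at almost all times, and put $x=|\sigma|+a+1+d$. If $x\notin\operatorname{dom}D$, then $\delta=\sigma\cup D$ omits $x$, and $0\in V_e(\delta,x)$ by (4). The construction would then move again. So $x\in\operatorname{dom}D$ for each such $d$, and $\operatorname{card}D\ge\beta_r(a)$.

By (1) there is $c$ with $\|f_{\sigma,a}\|\le n+c$ for $a<2^n$. Since $B_r$ is unbounded, for large $n$ the maximum $B_r(n)$ is attained at an $a$ that was not excluded. This proves the claim for large $n$, and increasing $c$ gives it for all $n$. □

To learn these functions for $r=2,3$ we use a partial predictor, in the manner of Podnieks [12].

**Lemma 3.8.** *Let $r\in\{2,3\}$. There are partial recursive functions $F_{e,\rho}$ on strings, uniformly in $e$ and $\rho$, such that every $f\in U_r(e,\rho)$ satisfies $F_{e,\rho}(f|y)=f(y)$ for almost all $y$. More precisely, this holds for all $y\ge|\rho|$ if $f=g$, and for all $y=|\sigma|+a+1+d$ with $d\in Y_a$ if $f=f_{\sigma,a}$.*

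**Proof.** Enumerate $F=F_{e,\rho}$ along with the construction.

(a) If there is no move at time $t$, put $F(\sigma_t0^a10^d)=0$ for all $a,d\le t$ such that $d$ has entered $Y_a$ by time $t$.

(b) If there is a move at time $t$, put $F(\sigma_{t+1}|y)=\sigma_{t+1}(y)$ for $|\sigma_t|\le y<|\sigma_{t+1}|$.

These rules give the stated equations, so it remains to check that they never conflict. A conflict would require that (a) applies to $\sigma_t0^a10^d$ at time $t$ and that $\sigma_t0^a10^d1$ is a prefix of some later $\sigma_{t'}$. The first move after time $t$ would then use this very pair $a,d$. That is impossible, since $d$ is never again open for $a$. □

Let $\mathrm{pr}(e,\rho,\delta)$ be a program, found effectively, for the function $h$ defined by the recursion

$$h(y)=\begin{cases}\delta(y)&\text{if }y\in\operatorname{dom}\delta,\\ F_{e,\rho}(h(0)\cdots h(y-1))&\text{otherwise.}\end{cases}$$

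For $f\in U_r(e,\rho)$ and $\delta\subset f$, this program computes $f$ as soon as $\operatorname{dom}\delta$ contains the finitely many $y$ not covered by Lemma 3.8.

**Proof of Theorem 3.5.** Take $k=0$ and $U_r=\bigcup_eU_r(e,0^e1)$. These are classes of predicates. By Lemma 3.7, $U_r$ is $B_r$-hard for $0$-strategies.

For $r=2,3$, the machine that outputs $\mathrm{pr}(e,0^e1,\tau)$ on strings $\tau\supseteq0^e1$ shows that $U_r\in\mathrm{BC}$.

For $r=1$, let $M$ output "?" until it has read $0^e1$, and then a program for the possibly finite function $\bigcup_t\sigma_t$. On input $\tau$ it also checks whether there are $t,a\le|\tau|$ such that $\beta_1(a)$ halts within $|\tau|$ steps and

$$\sigma_t\,0^a\,1\,0^{\beta_1(a)}\subseteq\tau. \tag{5}$$

When this first happens, $M$ changes permanently to a program for $f_{\sigma_t,a}$.

Let $f\in U_1(e,0^e1)$. If $\sigma_t$ is not final, then $f$ extends $\sigma_t0^{a'}10^d1$ for some $a'$ and some $d<\beta_1(a')$. So (5) cannot hold for this $t$ and any $\tau\subset f$. In particular, $M$ keeps its correct first hypothesis on $g$. On $f=f_{\sigma,a}$, condition (5) eventually holds, and it can hold only with $\sigma_t=\sigma$ and this $a$. So the second hypothesis is correct. □

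The influence of the numbering, a main theme of [5], can now be measured. For $r=1,2$, call $U$ *$r$-teachable* iff there are a $0$-strategy and a partial $\emptyset^{(r-1)}$-recursive function that maps every program for any $f\in U$ to a good set for $f$. The $1$-teachable classes form the type $\text{GEX-FIN}_\varphi$ of [5]. The $2$-teachable classes are those whose good examples can be computed in the limit from Gödel numbers (cf. [4]).

**Theorem 3.9.** *Let $r\in\{1,2\}$.*

1. *Every $r$-teachable class $U$ is identified by a $0$-strategy $S$ with $\mathrm{cost}_S(U,n)\le B_r(n+c)$ for some $c$ and all $n$.*
2. *The class $U_r$, which is $B_r$-hard for $0$-strategies, is $r$-teachable.*

**Proof.** The first assertion follows from (2).

For the second, let $\varphi_i=f\in U_r$, and find $e$ with $0^e1\subset f$. The condition $\min(f_{\sigma,a})>|\sigma|$ ensures that $f=g$ iff $|\sigma_t|\ge i$ for some $t$.

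For $r=1$, the strategy announces $M(\mathrm{init}(\delta))$ if this is a program, with $M$ as above. The teacher waits until either $|\sigma_t|\ge i$ for some $t$, or $M$ changes its hypothesis on some $f|m$. Exactly one of these events occurs. The teacher outputs $0^e1$ in the first case and $f|m$ in the second.

For $r=2$, the strategy announces $\mathrm{pr}(e,0^e1,\delta)$ on $\delta\supseteq0^e1$. The teacher asks $\emptyset'$ whether $|\sigma_t|\ge i$ for some $t$. If so, it outputs $0^e1$. If not, it finds the final string $\sigma$ with the oracle, reads $a$ from $f$, and lists $N\setminus Y_a$ by Lemma 3.6. It then outputs an initial segment of $f$ containing all arguments not covered by Lemma 3.8. □

**Corollary 3.10.** *There is a class of predicates in BC for which no $0$-strategy has good sets that are computable in the limit from Gödel numbers.*

**Proof.** The function $n\mapsto B_2(2n)+1$ is $\emptyset''$-recursive, so (2) gives $B_2(2n)<B_3(n)$ for large $n$. By Theorems 3.5 and 3.9, $U_3$ is not $2$-teachable. □

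## 4. Limit gex-inference

All the busy beaver lower bounds of Section 3 disappear if the strategy may revise its hypothesis once, although it receives no new data.

**Theorem 4.1.** *For every $k$, every $U\in\text{GEX-LIM}_k$ is identified by a $(k+1)$-strategy $S$ with*

$$\mathrm{cost}_S(U,n)\le n+3\log(n+1)+2.$$

**Proof.** Let the $k$-strategy $T$ identify $U$. Given $\delta$, put $s=|\mathrm{init}(\delta)|$, and let $h_0,\dots,h_l$, with $l\le k$, be the successive hypotheses of $T$ on $\mathrm{init}(\delta)$. Define $S$ as follows.

"First announce a program $p$ that searches for some $j\le2^{2^s}$ accepted by $\delta$ and runs the first one found. Then simulate $T$. Whenever it turns out that $\delta$ accepts $h_q$, announce $h_q$, unless some $h_{q'}$ with $q'\ge q$ has already been announced."

There are at most $k+2$ announcements.

Let $f\in U$, $n=\|f\|$ and $\ell=\lceil\log n\rceil$. Choose $m$ such that $f|m$ is good for $f$ under $T$. Choose $b\ge2^{2^m}$ above all hypotheses of $T$ on the strings $f|s$ with $s<m$. We claim that $(f|\ell)\cup D(f,b)$ is good under $S$. Let $\delta\subset f$ be a finite set containing it.

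If $s\ge m$, then $h_l$ is a program for $f$. By Lemma 3.2 it is accepted, so it is announced, and nothing is announced after it.

If $s<m$, then $\min(f)<2^{2^\ell}\le2^{2^s}\le b$. By Lemma 3.2, the search made by $p$ ends with a program for $f$. Every $h_q$ announced later is accepted and is at most $b$, so it also computes $f$.

The good set has at most $\ell+\lambda(n)$ elements. □

**Corollary 4.2.** *Every class in BC can be identified with one mind change from at most $n+3\log(n+1)+2$ good examples for each function of size $n$.*

Without a bound on mind changes, the same test gives a quantitative form of the theorem $R\in\text{GEX-LIM}$.

**Proposition 4.3.** *$R$ is identified by a strategy $S$ with $\mathrm{cost}_S(R,n)\le\lambda(n)$.*

**Proof.** Let $S(\delta,t)$ be the least $j\le t$ whose acceptance by $\delta$ is discovered within $t$ steps, and $0$ if there is none. This converges for every $\delta$. If $D(f,\min(f))\subseteq\delta\subset f$, the limit is $\min(f)$. □

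Our last theorem shows that the additional mind change in Theorem 4.1 is needed for every $k$. Without it, the general bound of Proposition 2.4 is attained.

**Theorem 4.4.** *For every $k$ there is a class in $\text{GEX-LIM}_k$ that is $B_3$-hard for $k$-strategies.*

**Proof.** We first dispose of $k$ of the $k+1$ hypotheses by a diagonalization of the kind used for teams [17]. Then we apply Lemma 3.7.

Fix $e$. For $2\le q\le k+1$ and a string $\rho$, define strings $\Gamma_q^t(\rho)$, starting with $\Gamma_q^0(\rho)=\rho$. At time $t$, look for a pair $(\delta,x)$ with code at most $t$ such that $\Gamma^t_q(\rho)\subseteq\delta$, $x\notin\operatorname{dom}\delta$, and at least $q$ numbers enter $V_e(\delta,x)$ within $t$ steps. If there is none, leave the string unchanged. Otherwise take the least such pair, and let $\Gamma_q^{t+1}(\rho)$ be the first string that contains $\delta$ and has at $x$ a value different from all these numbers.

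The union $\Gamma_q(\rho)=\bigcup_t\Gamma_q^t(\rho)$ is partial recursive, uniformly in $e,q,\rho$. It is either a string or a total function.

Put $\rho_{k+1}=0^e1$ and descend through $q=k+1,\dots,2$, maintaining the condition

$$\operatorname{card}V_e(\delta,x)\le q\quad\text{whenever }\rho_q\subseteq\delta\text{ and }x\notin\operatorname{dom}\delta. \tag{6}$$

It holds for $q=k+1$ by the choice of $V_e$. If $\Gamma_q(\rho_q)$ is total, stop and put $A_e=\{\Gamma_q(\rho_q)\}$. Otherwise put $\rho_{q-1}=\Gamma_q(\rho_q)$. The search never succeeds above this string, so (6) holds for $q-1$. If the descent reaches $\rho_1$, put $A_e=U_3(e,\rho_1)$. Finally, let $U=\bigcup_eA_e$.

*$U$ is $B_3$-hard for $k$-strategies.* Let $e$ describe a $k$-strategy identifying $U$. Suppose the descent stops at some $q\ge2$, and let $f=\Gamma_q(\rho_q)$. By (6), the numbers avoided at each extension are all the elements of $V_e(\delta,x)$. So there are sets $\delta\subset f$, containing arbitrarily long initial segments of $f$, with $f(x)\notin V_e(\delta,x)$ for some $x$. This contradicts (4). Hence the descent reaches $\rho_1$, and (6) for $q=1$ is the assumption of Lemma 3.7.

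*$U\in\text{GEX-LIM}_k$.* On input $\delta\supseteq0^e1$, put $t=\max(\delta)$ and compute the approximations

$$\rho'_{k+1}=0^e1,\qquad\rho'_{q-1}=\Gamma_q^t(\rho'_q)\quad(q=k+1,\dots,2).$$

Let $p_1=\mathrm{pr}(e,\rho_1',\delta)$, taken for $r=3$, and let $p_q$ be a program for $\Gamma_q(\rho_q')$ for $q\ge2$. Announce $p_1$. Afterwards, whenever $\varphi_{p_q}(t)$ turns out to be defined for some $q\geq 2$, announce $p_q$, unless some $p_{q'}$ with $q'\ge q$ has already been announced. This is a $k$-strategy.

Let $f\in A_e$, and let the descent end at $q\ge1$. For all sufficiently large $t$ we have $\rho'_{q'}=\rho_{q'}$ for every $q'\ge q$, and the strings $\Gamma_{q'}(\rho_{q'})$ with $q'>q$ are undefined at $t$. So no $p_{q'}$ with $q'>q$ is announced.

If $q\ge2$, then $p_q$ computes $f$ and is the last program announced. If $q=1$, then $p_1$ is the only program announced, and by Lemma 3.8 it computes $f$ once $\delta\subset f$ contains a long enough initial segment. In both cases a sufficiently long initial segment of $f$ is good. □

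**Remark.** By Theorem 4.1, the class constructed for $k+1$ is not in $\text{GEX-LIM}_k$. So the types $\text{GEX-LIM}_k$ increase strictly, as suggested in [5].

## 5. Conclusions

The equality $\text{GEX-FIN}=\mathrm{BC}$ hides large differences in the number of examples. In the worst case this number is linear in the program size for CONS, of order $B_1$ for LIM, and of order $B_3$ for BC. With one mind change it is linear for all three types. Several questions remain.

First, our linear upper and lower bounds differ by a factor of $2+o(1)$. We have not determined the optimal constant.

Second, we have counted the examples attached to the best index of a function. This makes the lower bounds as strong as possible, but the numberings of Lemma 2.3 also contain indices with needlessly large sets. For which classes can *every* index of $f$ be given $O(\|f\|)$ good examples?

Finally, a small set of examples may contain a very large argument, as $D(f,b)$ does. This cannot be avoided in general. If $D$ is good for $0^\infty$ and $m>\max(D)$, then every good set for $0^m1^\infty$ has an argument of at least $m$. For $m=B_1(n)$, this function has size at most $n+O(1)$ by (1). It would be interesting to know the exact trade-off between the number of good examples and the size of their arguments.

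## References

[1] Ya.M. Barzdin and R. Freivalds, On the prediction of general recursive functions, *Soviet Math. Dokl.* **13** (1972) 1224–1228.

[2] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, *Inform. and Control* **28** (1975) 125–155.

[3] J. Case and C. Smith, Comparison of identification criteria for machine inductive inference, *Theoret. Comput. Sci.* **25** (1983) 193–220.

[4] R. Freivalds, E.B. Kinber and R. Wiehagen, Inductive inference from good examples, in: *Analogical and Inductive Inference*, Lecture Notes in Artificial Intelligence, Vol. 397 (Springer, Berlin, 1989) 1–17.

[5] R. Freivalds, E.B. Kinber and R. Wiehagen, On the power of inductive inference from good examples, *Theoret. Comput. Sci.* **110** (1993) 131–144.

[6] R. Freivalds and R. Wiehagen, Inductive inference with additional information, *Elektron. Informationsverarb. Kybernet.* **15** (1979) 179–185.

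[7] S.A. Goldman and H.D. Mathias, Teaching a smarter learner, *J. Comput. System Sci.* **52** (1996) 255–267.

[8] J. Hernández-Orallo and J.A. Telle, Finite biased teaching with infinite concept classes, arXiv:1804.07121 (2018).

[9] S. Jain, S. Lange and J. Nessel, On the learnability of recursively enumerable languages from good examples, *Theoret. Comput. Sci.* **261** (2001) 3–29.

[10] D. Kirkpatrick, H.U. Simon and S. Zilles, Optimal collusion-free teaching, arXiv:1903.04012 (2019).

[11] S. Lange, J. Nessel and R. Wiehagen, Learning recursive languages from good examples, *Ann. Math. Artif. Intell.* **23** (1998) 27–52.

[12] K. Podnieks, Comparing various concepts of limiting synthesis and function prediction, in: *Theory of Algorithms and Programs*, Vol. 1 (Latvian State Univ., Riga, 1974) 68–81 (in Russian).

[13] T. Radó, On non-computable functions, *Bell System Tech. J.* **41** (1962) 877–884.

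[14] D. Ryabko, On sample complexity for computational pattern recognition, arXiv:cs/0502074 (2005).

[15] C.P. Schnorr, Optimal enumerations and optimal Gödel numberings, *Math. Systems Theory* **8** (1974) 182–191.

[16] L.K. Schubert, Representative samples of programmable functions, *Inform. and Control* **25** (1974) 30–44.

[17] C.H. Smith, The power of pluralism for automatic program synthesis, *J. ACM* **29** (1982) 1144–1165.

[18] R.I. Soare, *Recursively Enumerable Sets and Degrees* (Springer, Berlin, 1987).

[19] J.A. Telle, J. Hernández-Orallo and C. Ferri, The teaching size: computable teachers and learners for universal languages, *Machine Learning* **108** (2019) 1653–1675.

[20] T. Zeugmann and S. Zilles, Learning recursive functions: a survey, *Theoret. Comput. Sci.* **397** (2008) 4–56.
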